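# Bayesian Parameter Inference for Partially Observed Stochastic Volterra Equations at a Cost Polynomial in the Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing posterior expectations when a stochastic Volterra equation (SVE) with kernel proportional to $t^H$, $H\in(0,\frac12)$, is seen through $T$ noisy observations. Jasra, Ruzayqat and Wu obtain a mean square error (MSE) of $\epsilon^2$ at cost $C_T\epsilon^{-4/(2H+1)}$, under an assumption that their Markov chains mix uniformly. We show that the constant in their variance bound can grow exponentially with $T$. For mean-reverting SVEs with bounded, Lipschitz and non-degenerate noise, we construct an estimator with MSE $\epsilon^2$ and expected cost at most $CT^7(\epsilon^{-2}+T^{5d/2})$, where $d$ is the number of parameters. The constant $C$ does not depend on $T$. No mixing or contraction is assumed, and the data need not come from the model. The main step is a stability estimate, uniform in time, for a filter with power-law memory.

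## 1 Introduction

Stochastic Volterra equations describe systems whose present state depends on their whole past, such as the volatility of an asset [8]. When the solution is hidden, inference on the parameters requires integration over a path which is not Markovian and cannot usually be simulated exactly. Two quantities govern the difficulty: the accuracy $\epsilon$ and the number $T$ of observations.

For hidden diffusions, particle Markov chain Monte Carlo (MCMC) [1] has been combined with multilevel Monte Carlo [10] in [13] and with randomized truncation [17] in [6]. Recent extensions include [16, 20]. A separate literature concerns the horizon. For stable hidden Markov models, $\mathcal O(T)$ particles estimate the likelihood with bounded relative variance [5, 22].

The closest work to ours is that of Jasra, Ruzayqat and Wu [14], who apply multilevel particle MCMC to SVEs. Their cost of $C_T\epsilon^{-4/(2H+1)}$ is the best published bound that we know for this problem. It rests on an assumed minorization of the MCMC kernels, on a strong error bound over $[0,T]$, and on a lower bound for a product of $T$ likelihood ratios. None of these is controlled as $T$ grows. The Markovian stability theory does not apply, because the memory of an SVE fades only polynomially.

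We prove that a MSE of $\epsilon^2$ can be had at expected cost
$$
C\,T^{k}(\log T)^2\big(\epsilon^{-2}+T^{5d/2}\big),\qquad k=2+\frac{5+8H}{(1+2H)^2}<7 .
$$
For $H=0.4$, the value used in [14], the leading term $C_T\epsilon^{-20/9}$ becomes $CT^{4.6}\epsilon^{-2}$. We also give a model satisfying our assumptions in which the variance constant of [14] is at least $c2^{T/2}$. A sharper analysis of their method therefore cannot remove the exponential from that constant.

Several ingredients are borrowed.

- Correcting a coarse particle method by randomized multilevel weights follows [6, 17].
- Fast convolution is from [11]; see [7] for another fast Euler method for SVEs.
- Tying two levels by a spring, and compensating with a Girsanov weight, is due to Fang and Giles [9] for ergodic diffusions. Feedback couplings for SVEs appear in [12].
- Our stability proof uses the variational formula of [3] and a Volterra version of coupling by change of measure [21]. The summability that makes it work is the analogue of Ruelle's condition for one-dimensional lattice systems [19].
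- The second moment recursion for the particle filter is that of [2, 5].

The new steps are the stability estimate (Lemma B.2) and its transfer, together with the level couplings, to discretized posteriors with arbitrary data.

Section 2 sets out the model and its discretization. Section 3 contains the algorithms and the results, and the appendices contain the proofs of the propositions. The article is theoretical and reports no simulations.

## 2 Model

Let $W$ be a Brownian motion under $\mathbb P$, with filtration $(\mathcal F_t)$. Fix $H\in(0,\frac12)$ and set
$$
K(t)=\frac{t^H}{\Gamma(1+H)},\qquad \beta=H+\tfrac12,\qquad \gamma=\frac{1+H}{1+2H}\in(\tfrac34,1).
$$
For $\theta\in\Theta=[0,1]^d$ the hidden process solves
$$
V_t=\int_0^tK(t-s)\big\{(b_\theta(V_s)-\lambda_\theta V_s)\,ds+\sigma_\theta(V_s)\,dW_s\big\}.\tag{2.1}
$$
A known starting point can be absorbed by translation, and a constant factor in $K$ by rescaling the coefficients.

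Given functions $\bar f,\bar h$, a path $X$ and a driving process $B$, write
$$
U_t(X,B)=\Big(X_t,\ \int_{t-1}^t\bar f(X_s)\,ds,\ \int_{t-1}^t\bar h(X_s)\,dB_s\Big),\qquad G_\theta(X,B)=\prod_{t=1}^Tg_t(\theta,U_t(X,B)).
$$
Here $T\ge2$, and $g_t$ is the likelihood of the $t$-th observation, with the data held fixed. With a prior $\pi$, the target is
$$
\Pi(\varphi)=\frac{\int Z_\theta(\varphi)\,\pi(d\theta)}{\int Z_\theta(1)\,\pi(d\theta)},\qquad Z_\theta(\varphi)=\mathbb E[\varphi(\theta,V_{1:T})G_\theta(V,W)].
$$
This covers the two observation schemes analysed in [14].

### 2.1 State-Space Model

Here $g_t(\theta,u)=g_\theta(y_t\mid u_1)$. An example is $Y_t=m_\theta(V_t)+s_\theta\varepsilon_t$ with independent errors $\varepsilon_t$.

### 2.2 Stochastic Volatility Model

Here $g_t(\theta,u)=\bar g_\theta(y_t;y_{t-1},u_2,u_3)$. An example is $Y_t=Y_{t-1}+m_\theta(U_t)+s_\theta(U_t)\varepsilon_t$. The scale depends on the integrated variance $u_2$, and the location depends on the leverage term $u_3$.

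### 2.3 Discretization

For $\lambda\ge0$ let
$$
K_\lambda(t)=\sum_{j\ge0}\frac{(-\lambda)^j\,t^{(1+H)j+H}}{\Gamma((1+H)(j+1))}.
$$
Its Laplace transform is $(z^{1+H}+\lambda)^{-1}$. Hence $K_0=K$ and
$$
K_\lambda-K_{\lambda+S}=S\,K_{\lambda+S}*K_\lambda\qquad(S\ge0).\tag{2.2}
$$
By (2.2), and dropping $\theta$ from the notation, (2.1) is equivalent to
$$
V_t=\int_0^tK_\lambda(t-s)\{b(V_s)\,ds+\sigma(V_s)\,dW_s\}.
$$

We discretize this form, as in the Mittag-Leffler Euler method [15]. Let $\Delta_0\le1$ be a power of two and $\Delta_l=2^{-l}\Delta_0$. Let $\lfloor t\rfloor_l$ be $t$ rounded down to a multiple of $\Delta_l$. The level-$l$ scheme driven by $B$ is the piecewise constant process
$$
X_t=\int_0^tK_\lambda(\lfloor t\rfloor_l-\lfloor s\rfloor_l)\{b(X_s)\,ds+\sigma(X_s)\,dB_s\}.\tag{2.3}
$$
It is explicit because $K_\lambda(0)=0$. We define $Z^l_\theta(\varphi)$ as $Z_\theta(\varphi)$, with $V$ replaced by the level-$l$ scheme driven by $W$.

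A run of $n$ steps costs $\mathcal O(n\log^2n)$ by the method of [11]. At step $i$, let $2^j$ be the largest power of two dividing $i$. One fast Fourier transform gives the contribution of increments $i-2^j,\dots,i-1$ to values $i,\dots,i+2^j-1$. Each value is then a sum of $\mathcal O(\log n)$ stored entries. Stored arrays are never altered, so particles with a common ancestor share them through pointers.

## 3 Algorithms and Analysis

The method uses constants $c_1,c_2>0$ and $c_3\in\mathbb N$, which are fixed in the proofs and depend on neither $T$ nor $\epsilon$. We take $\Delta_0\le 1$ to be the largest power of two with $\Delta_0^\beta\le c_2T^{-\gamma-3/2}$, and we put
$$
S_l=c_1(T+l)^\gamma,\qquad \omega_l=(1+l)^{-2}.
$$

### 3.1 Particle Filter

Particles are used at level $0$ only.

> **Algorithm 1 (Particle Filter).** Input: $\theta$ and a particle number $N$.
>
> 1. For $t=1,\dots,T$, extend each particle by independent Brownian increments on $(t-1,t]$, run (2.3) at level $0$, and compute the likelihood values $g_t^1,\dots,g_t^N$. If $t<T$, resample multinomially with these weights.
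> 2. Select one particle with probability proportional to $g_T^i$.
> 3. Output its Brownian increments and $\widehat Z=\prod_{t=1}^TN^{-1}\sum_ig_t^i$.

We regard the selected increments as completed to a path $W$ by independent Brownian bridges. Let
$$
d\mathbb Q_\theta=\frac{G_\theta(V^0,W)}{Z^0_\theta(1)}\,d\mathbb P,
$$
where $V^0$ is the level-$0$ scheme driven by $W$.

We use the following result from [1, Section 4]. One has $\mathbb E\widehat Z=Z^0_\theta(1)$. If the law of Algorithm 1 is reweighted by $\widehat Z/Z^0_\theta(1)$, the selected path has law $\mathbb Q_\theta$. Given that path, the other $N-1$ particles at each time are produced by the usual resampling and extension steps.

### 3.2 Refinement of a Selected Path

Two levels driven by the same noise may separate exponentially fast. We therefore pull each level towards the previous one.

> **Algorithm 2 (Refinement).** Input: $\theta$, the output of Algorithm 1, and a level $\ell$.
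>
> 1. Set $B^0=W$ and $\rho_0=1$. Perform steps 2 and 3 for $l=1,\dots,\ell$.
> 2. Sample $W$ on the level-$l$ grid. Let $V^l$ be the level-$l$ scheme driven by
> $$B^l_t=B^{l-1}_t+\int_0^t\mu^l_s\,ds,\qquad \mu^l_s=S_l\,\frac{V^{l-1}_s-V^l_s}{\sigma(V^l_s)}.$$
> At the first step that would bring $\int(\mu^l)^2ds$ to $\omega_l^2$ or more, set $\mu^l=0$ for that step and all later ones.
> 3. Set
> $$\rho_l=\rho_{l-1}\exp\Big(-\int_0^T\mu^l\,dB^{l-1}-\frac12\int_0^T(\mu^l)^2ds\Big)\frac{G_\theta(V^l,B^l)}{G_\theta(V^{l-1},B^{l-1})}.$$
> 4. Output $D_0(\varphi)=\varphi(\theta,V^0_{1:T})$ and, for $1\le l\le\ell$,
> $$D_l(\varphi)=\rho_l\varphi(\theta,V^l_{1:T})-\rho_{l-1}\varphi(\theta,V^{l-1}_{1:T}).$$

Each $\mu^l$ is constant over a level-$l$ step and known at its start, so all the integrals are finite sums. The total drift $\sum_{j\le l}\mu^j$ has $L^2(0,T)$ norm at most $\sum_{j\ge1}\omega_j<1$. Girsanov's theorem gives
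$$
Z^0_\theta(1)\sum_{j=0}^l\mathbb E_{\mathbb Q_\theta}[D_j(\varphi)]=Z^l_\theta(\varphi).\tag{3.1}
$$

### 3.3 Multilevel Estimator

Run Algorithm 1 with $N=T$. Independently draw $\ell$ with $\mathbb P(\ell\ge l)=2^{-(1+H)l}$, run Algorithm 2, and put
$$
\Xi_\theta(\varphi)=\widehat Z\sum_{l=0}^{\ell}2^{(1+H)l}D_l(\varphi).
$$

> **Algorithm 3 (Posterior Estimator).** Input: $\epsilon\in(0,1)$.
>
> 1. Split $\Theta$ into $\lceil\Delta_0^{-\beta}\rceil^d$ equal cubes. At each centre, take the median of $\lceil c_3\log(T/\epsilon)\rceil$ averages of $c_3$ copies of $\widehat Z$, all independent and with $N=T$. Let $\hat z(\theta)$ be the value for the cube containing $\theta$.
> 2. For $i\le M=\lceil c_3\epsilon^{-2}\rceil$, independently draw $\theta_i$ from the law proportional to $\hat z(\theta)\pi(d\theta)$. Compute $\Xi_{\theta_i}(\varphi)$ and $\Xi_{\theta_i}(1)$ from a single run.
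> 3. Output
> $$\widehat\Pi(\varphi)=\frac{\sum_i\Xi_{\theta_i}(\varphi)/\hat z(\theta_i)}{\sum_i\Xi_{\theta_i}(1)/\hat z(\theta_i)},$$
> truncated to $[-1,1]$. Output $0$ if the denominator vanishes.

### 3.4 Mathematical Analysis

**Assumption 1.** The functions $\bar f,\bar h$ are bounded by $C_0$ and $C_0$-Lipschitz. After multiplication by a constant, which may depend on $t$ and the data, each $g_t$ takes values in $[1,\kappa]$ and is $C_0$-Lipschitz in $(\theta,u)$.

**Assumption 2.** The functions $b,\sigma,\lambda$ are bounded by $C_0$ and $C_0$-Lipschitz in all their arguments. Moreover $\sigma\ge1/C_0$ and $\lambda\ge1/C_0$.

Assumption 1 is the likelihood condition of [14], made uniform over the observations and Lipschitz in $\theta$. In the examples of Section 2 it holds for every data sequence if the errors are Student-$t$ and $m$, $\log s$ are bounded and Lipschitz. Assumption 2 places no smallness condition on the Lipschitz constants relative to $\lambda$, so the dynamics need not contract. It excludes the square-root coefficient used in the simulations of [14]. That coefficient also lies outside the Lipschitz theory [18] from which [14] takes its rate.

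Let $\mathcal L$ be the set of measurable $\varphi$ with $|\varphi|\le1$ and $|\varphi(\theta,v)-\varphi(\theta,v')|\le\sum_t|v_t-v_t'|$. **Unless stated otherwise, constants depend only on $H,d,C_0,\kappa$.**

The first result is proved in Appendix A.

**Proposition 3.1.** *Under Assumptions 1–2, one can choose $c_1,c_2$ so that, for all $T$, $\theta$, $\varphi\in\mathcal L$ and $l\ge0$,*
$$
\mathbb E_{\mathbb Q_\theta}[D_l(\varphi)^4]^{1/4}\le C(1+l)^{5/2}2^{-\beta l}.
$$
*In addition $Z^l_\theta(\varphi)\to Z_\theta(\varphi)$ as $l\to\infty$, and $C^{-1}\le Z_{\theta'}(1)/Z^0_\theta(1)\le C$ whenever $|\theta-\theta'|_\infty\le\Delta_0^\beta$.*

The second is proved in Appendix B.

**Proposition 3.2.** *Under Assumptions 1–2, with the same $c_1,c_2$, for all $T,N,\theta$ and every functional $Y$ of the selected path,*
$$
\mathbb E[\widehat Z^2Y^2]\le C\Big(1+\frac CN\Big)^TZ^0_\theta(1)^2\;\mathbb E_{\mathbb Q_\theta}[Y^4]^{1/2}.
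$$

We charge unit cost for arithmetic, for standard random draws, and for evaluating $K_\lambda$ or a model function. We also charge unit cost for the prior mass of a cube and for a draw from the prior conditioned on a cube. An evaluation of $\varphi$ costs $\mathcal O(T)$.

**Theorem 3.1.** *Under Assumptions 1–2 one can choose $c_1,c_2,c_3$ so that, for all $T\ge2$, $\epsilon\in(0,1)$ and $\varphi\in\mathcal L$,*
$$
\mathbb E\big[(\widehat\Pi(\varphi)-\Pi(\varphi))^2\big]\le\epsilon^2,
$$
*and the expected cost of Algorithm 3 is at most*
$$
C\,T^{k}(\log T)^2\big(\epsilon^{-2}+T^{5d/2}\big),\qquad k=2+\frac{5+8H}{(1+2H)^2}.
$$

*Proof.* The two propositions and Minkowski's inequality give
$$
\mathbb E[\Xi_\theta(\varphi)^2]^{1/2}\le CZ_\theta(1)\sum_{l\ge0}2^{(1+H)l/2}(1+l)^{5/2}2^{-\beta l}\le CZ_\theta(1),
$$
since $\beta-\frac{1+H}2=\frac H2>0$. The series defining $\Xi_\theta(\varphi)$ thus converges in $L^2$, and (3.1) yields $\mathbb E\,\Xi_\theta(\varphi)=Z_\theta(\varphi)$.

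For large $c_3$, Proposition 3.2 and Chebyshev's inequality put each average in step 1 within a factor two of its mean, with probability at least $\frac34$. There are at most $CT^{(\gamma+3/2)d}$ cubes. By Hoeffding's inequality, all the medians are within a factor two outside an event of probability $\epsilon^2/8$. That event contributes at most $\epsilon^2/2$ to the MSE.

Condition on a successful step 1. Then $C^{-1}\le Z_\theta(1)/\hat z(\theta)\le C$ on $\Theta$. Let $\hat a_\varphi$ and $\hat a_1$ be the numerator and denominator in step 3, divided by $M$. Their variances are at most $C/M$. Their means satisfy $a_1\ge1/C$ and $a_\varphi=\Pi(\varphi)a_1$. Separating the cases $\hat a_1\ge a_1/2$ and $\hat a_1<a_1/2$ gives
$$
|\widehat\Pi(\varphi)-\Pi(\varphi)|\le\frac4{a_1}\big(|\hat a_\varphi-a_\varphi|+|\hat a_1-a_1|\big).
$$
The conditional MSE is at most $C/M$, which is below $\epsilon^2/2$ for large $c_3$.

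For the cost, put $n=T/\Delta_0\le CT^{1+(\gamma+3/2)/\beta}=CT^{k-1}$. Algorithm 1 costs at most $CTn\log^2n$. Algorithm 2 has expected cost at most $C\sum_l2^{-Hl}n\log^2(2^ln)\le Cn\log^2n$. The number of runs is at most
$$
C\big(\epsilon^{-2}+T^{(\gamma+3/2)d}\log(T/\epsilon)\big)\le C\big(\epsilon^{-2}+T^{5d/2}\big),
$$
because $\gamma<1$ and $x\log(1/\epsilon)\le\epsilon^{-2}+x\log x$ for $x\ge1$. ∎

The hypotheses that go beyond [14] serve only to control the dependence on $T$. For fixed $T$ one may take $N=1$, $S_l=0$, $\hat z=1$ and the Euler scheme of [14]. Their Assumptions 1–2 and Lemma A.1, with $\beta=H+\frac12$, then give $\mathbb E D_l(\varphi)^2\le C_T2^{-2\beta l}$, and the argument above gives cost $C_T\epsilon^{-2}$. We do not claim that the powers of $T$ in Theorem 3.1 are optimal.

The last result, proved in Appendix C, explains why the coupling must change. Let $\widehat V^l$ be the Euler scheme of [14] for (2.1), with step $2^{-l}$ and the same $W$ at all levels.

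**Proposition 3.3.** *For each $H\in(0,\frac12)$ there are $c>0$ and a model satisfying Assumptions 1–2, with $g_t\equiv1$ and no dependence on $\theta$, such that for every $T$ some $\varphi\in\mathcal L$ satisfies*
$$
\liminf_{l\to\infty}2^{2\beta l}\,\mathrm{Var}\big[\varphi(\widehat V^l_{1:T})-\varphi(\widehat V^{l-1}_{1:T})\big]\ge c\,2^{T/2}.
$$

In this model the coupled MCMC of [14], with the prior as proposal, accepts every move and produces independent samples. Even with this perfect mixing, the constant in [14, Proposition 3.1] is exponential in $T$.

## A Proof of Proposition 3.1

The posterior has density at most $\kappa^T$ with respect to $\mathbb P$, so moment bounds of order $p\ge T$ pass to it with the loss of a constant factor. We obtain such bounds through three lemmata. The parameter $\theta$ is usually suppressed, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.

**Lemma A.1.** *For $\lambda\in[1/C_0,C_0]$ and $0\le j\le3$,*
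$$
|K_\lambda^{(j)}(t)|\le Ct^{H-j}\quad(0<t\le1),\qquad |K_\lambda^{(j)}(t)|\le Ct^{-2-H}\quad(t\ge1).
$$
*For all $S>0$, $\|K_S\|_{L^1}\le C/S$ and $\|K_S\|_{L^2}\le CS^{-1/(2\gamma)}$.*

*Proof.* The first bound follows from the series. Put $a=1+H$. Deforming the Laplace inversion contour onto the negative axis gives
$$
K_1(t)=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{x^a\,\mathrm e^{-xt}\,dx}{x^{2a}+2x^a\cos\pi a+1}+\sum_\pm\frac{\mathrm e^{z_\pm t}}{az_\pm^{H}},\qquad z_\pm=\mathrm e^{\pm i\pi/a}.
$$
The denominator is at least $\sin^2\pi a$, and $\operatorname{Re}z_\pm<0$. This gives the second bound for $\lambda=1$. The rest follows from the scaling $K_S(t)=S^{-H/a}K_1(S^{1/a}t)$. ∎

Call $B=W+\int m\,ds$ a *driver* if $m$ is progressive and $\int_0^Tm^2ds\le1$. For continuous martingales and $p\ge2$, the Burkholder–Davis–Gundy inequality holds with constant $2\sqrt p$ [4]. With Cauchy–Schwarz for the drift, this gives
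$$
\Big\|\int\phi\,dB\Big\|_p\le3\sqrt p\,\Big(\int\|\phi_s\|_p^2\,ds\Big)^{1/2}.\tag{A.1}
$$
The *residual* of a pair $(X,B)$, at the parameter $\theta$, is
$$
r_t=X_t-\int_0^tK_\lambda(t-s)\{b(X_s)\,ds+\sigma(X_s)\,dB_s\}.
$$

**Lemma A.2.** *Let $X$ be the level-$l$ scheme with parameter $\theta'$ and driver $B$. For $p\ge2$, its residual at $\theta$ satisfies*
$$
\sup_{t\le T}\|r_t\|_p\le C\sqrt p\,(\Delta_l^\beta+|\theta-\theta'|).
$$

*Proof.* By Lemma A.1, the difference $|K_\lambda(\lfloor t\rfloor_l-\lfloor s\rfloor_l)-K_\lambda(t-s)|$ is at most $C\Delta_l^H$ when $t-s\le2\Delta_l$. Otherwise it is at most $C\Delta_l\min\{(t-s)^{H-1},(t-s)^{-2-H}\}$. Its $L^1(ds)$ and $L^2(ds)$ norms are therefore at most $C\Delta_l$ and $C\Delta_l^\beta$.

By (2.2), changing $\theta$ to $\theta'$ changes the kernel by at most $C|\theta-\theta'|$ in both norms. It changes the bounded coefficients by at most $C|\theta-\theta'|$ uniformly. Now apply (A.1). ∎

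Say that $(X',B')$ is *tied* to $(X,B)$, with stiffness $S$ and budget $\omega$, if
$$
B'=B+\int\mu\,ds,\qquad \mu_s=\mathbf 1_{\{s<\tau\}}\,S\,\frac{X_s-X_s'}{\sigma(X_s')}.
$$
When both paths are constant on the steps of a grid of mesh $\Delta$, $\tau$ is the first grid time $s<T$ with
$$
\int_0^{s+\Delta}S^2\,\frac{(X_u-X'_u)^2}{\sigma(X'_u)^2}\,du\ge\omega^2,
$$
and $\tau=T$ if there is none. Otherwise we use the same definition with $\Delta=0$ and all times allowed. In either case $\int\mu^2ds\le\omega^2$.

**Lemma A.3.** *There is $C_1\ge1$ with the following property. Let $p\ge T$, $S=C_1p^\gamma$ and $\omega\le1$. Let $B,B'$ be drivers, let $(X',B')$ be tied to $(X,B)$, and suppose that the residuals satisfy $\sup_t\|r_t-r_t'\|_p\le\sqrt p\,\eta$. Then there is a random variable $R\ge0$ with $\|R\|_p\le Cp^{\gamma+3/2}\eta$ such that, on $\{R<\omega\}$,*
$$
\Big|\int_0^T\mu\,dB+\frac12\int_0^T\mu^2ds\Big|+\sum_{t=1}^T\Big(|X_t-X_t'|+\Big|\log\frac{g_t(U_t(X,B))}{g_t(U_t(X',B'))}\Big|\Big)\le R.
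$$

*Proof.* Put $\xi=(X-X')\mathbf 1_{[0,\tau]}$ and $\bar r=r-r'$. Write the differences of $b,\sigma,\bar h$ between $X$ and $X'$ as $\alpha^1(X-X')$, $\alpha^2(X-X')$, $\alpha^3(X-X')$, with $|\alpha^i|\le C_0$. Let $dJ=\alpha^1\xi\,ds+\alpha^2\xi\,dB$. On $[0,\tau]$,
$$
\xi+SK_\lambda*\xi=\bar r+K_\lambda*dJ.
$$
Subtract from each side its convolution with $SK_{\lambda+S}$. By (2.2) and stochastic Fubini,
$$
\xi=\bar r-SK_{\lambda+S}*\bar r+K_{\lambda+S}*dJ\quad\text{on }[0,\tau].
$$
The quantity $x=\sup_t\|\xi_t\|_p$ is finite because $b,\sigma$ are bounded. Since $\xi=0$ after $\tau$, Lemma A.1 and (A.1) give
$$
x\le C\sqrt p\,\eta+C\big(S^{-1}+\sqrt p\,S^{-1/(2\gamma)}\big)x.
$$
Choose $C_1$ so that the coefficient of $x$ is at most $\frac12$. Then $x\le C\sqrt p\,\eta$ and $\|\mu_s\|_p\le CS\sqrt p\,\eta$.

Let $R_1=C_0S(\int_0^T\xi_{\lfloor s\rfloor}^2ds)^{1/2}$, where $\lfloor s\rfloor$ is $s$ rounded down to the grid, or $s$ itself if $\Delta=0$. If $R_1<\omega$ then $\tau=T$. Also $\int\mu^2ds\le R_1$. The stated inequality therefore holds when $R$ is a large constant multiple of
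$$
R_1+\Big|\int_0^T\mu\,dB\Big|+\sum_{t=1}^T\Big(|\xi_t|+\int_{t-1}^t(|\xi|+|\mu|)\,ds+\Big|\int_{t-1}^t\alpha^3\xi\,dB\Big|\Big).
$$
By (A.1), this has $L^p$ norm at most $C(p\sqrt T\,S+T\sqrt p\,S+Tp)\eta$. As $p\ge T$ and $S\ge\sqrt p$, that is at most $Cp^{3/2}S\eta$. ∎

We now fix the constants. Put $A=40(1+\log\kappa)$, $p_l=A(T+l)$ and $c_1=C_1A^\gamma$, so that $S_l=C_1p_l^\gamma$. Every use of Lemma A.3 below has $p=p_l$, $\omega=\omega_l$ and, by Lemma A.2, $\eta\le C\Delta_l^\beta$, for some $l\ge0$. We take $c_2$ so small that, for all $l$,
$$
\|R\|_{p_l}\le Cc_2(1+l)^{5/2}2^{-\beta l}\le\frac{\omega_l}{\mathrm e},\qquad\text{and hence}\qquad \mathbb P(R\ge\omega_l)\le\mathrm e^{-p_l}.\tag{A.2}
$$

*Proof of Proposition 3.1.* The case $l=0$ is immediate. For $l\ge1$, the pair $(V^l,B^l)$ is tied to $(V^{l-1},B^{l-1})$. Let $R_l$ be given by Lemma A.3 and set $E_l=\{R_l\ge\omega_l\}$. Since $d\mathbb Q_\theta/d\mathbb P\le\kappa^T$, (A.2) gives
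$$
\|R_l\|_{L^8(\mathbb Q_\theta)}\le\kappa^{T/p_l}\|R_l\|_{p_l}\le C(1+l)^{5/2}2^{-\beta l},\qquad \mathbb Q_\theta(E_l)\le\kappa^{-39T}\mathrm e^{-40l}.
$$
Outside $E=\bigcup_lE_l$, every $\rho_l$ lies in $[\mathrm e^{-1},\mathrm e]$. Everywhere, $\rho_l$ is at most $\kappa^T$ times an exponential martingale whose exponent has bracket at most one. Hence $\|\rho_l\|_{L^{16}(\mathbb Q_\theta)}\le C\kappa^{2T}$, and Hölder's inequality gives
$$
\|\rho_l\|_{L^8(\mathbb Q_\theta)}\le\mathrm e+C\kappa^{2T}\mathbb Q_\theta(E)^{1/16}\le C.
$$
The first claim follows by applying Hölder's inequality to
$$
|D_l(\varphi)|\le3\rho_{l-1}R_l+(\rho_l+\rho_{l-1})\mathbf 1_{E_l}.
$$

For fixed $T$, Lemma A.2 and Gronwall's lemma show that the level-$l$ scheme driven by $W$ converges to $V$ in $L^2$, uniformly in time. Thus $Z^l_\theta(\varphi)\to Z_\theta(\varphi)$. By (3.1),
$$
Z_\theta(1)/Z^0_\theta(1)=\lim_l\mathbb E_{\mathbb Q_\theta}\rho_l\in[(2\mathrm e)^{-1},C].
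$$

Finally let $|\theta-\theta'|_\infty\le\Delta_0^\beta$. Tie the level-$0$ scheme with parameter $\theta'$ to $(V^0,W)$, with stiffness $S_0$ and budget $1$. Girsanov's theorem, Lemma A.3 and (A.2) give
$$
Z^0_{\theta'}(1)\ge\mathrm e^{-1-CT|\theta-\theta'|}\,\mathbb Q_\theta(R<1)\,Z^0_\theta(1)\ge Z^0_\theta(1)/C.
$$
Exchanging $\theta$ and $\theta'$ completes the proof. ∎

## B Proof of Proposition 3.2

We first show, in continuous time, that the likelihood of all future data depends only mildly on the past. We then transfer this to level $0$ and apply it to the particle filter. The parameter $\theta$ is fixed.

For a function $\zeta$ which is $C^2$ on $[1,\infty)$, set
$$
[\zeta]_k=\sup_{[k,k+1]}(|\zeta|+|\dot\zeta|+|\ddot\zeta|)\quad(k\ge1),\qquad \|\zeta\|=\sum_{k\ge1}k^{H/2}[\zeta]_k .
$$

**Lemma B.1.** *Let $\phi\in C^1[0,\infty)\cap C^2(0,\infty)$ satisfy $\phi(0)=\dot\phi(0)=0$ and $[\phi]_0:=\sup_{0<s\le1}s^{1-H}|\ddot\phi(s)|<\infty$. Then $\phi=K_\lambda*\mathcal D\phi$, where*
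$$
\mathcal D\phi(s)=\lambda\phi(s)+\frac1{\Gamma(1-H)}\int_0^s(s-v)^{-H}\ddot\phi(v)\,dv,\qquad \sup_{[k,k+1]}|\mathcal D\phi|\le C\sum_{j=0}^k\frac{[\phi]_j}{(1+k-j)^{2+H}}.
$$

*Proof.* The convolution of $K$ with $s^{-H}/\Gamma(1-H)$ is $s$. Hence $\phi=K*(\mathcal D\phi-\lambda\phi)$, and (2.2) gives the identity.

For the bound, let $s\in[k,k+1]$. The integral over $[(s-1)_+,s]$ is at most $C([\phi]_k+[\phi]_{k-1})$, with $[\phi]_{-1}=0$, because $\int_0^s(s-v)^{-H}v^{H-1}dv$ does not depend on $s$. On the remaining interval, integrate by parts twice. The boundary terms are at most $C[\phi]_{k-1}$, and the new kernel is a multiple of $(s-v)^{-2-H}$. ∎

For a continuous semimartingale $F$ and integers $t,i$, define
$$
\zeta^F_t(s)=\int_0^tK_\lambda(t+s-v)\,dF_v,\qquad \nu_i(F)=\sup_{v\in[i-1,i]}|F_v-F_{i-1}|.
$$
Integration by parts on each unit interval and Lemma A.1 give
$$
\sup_{[0,1]}|\zeta_t^F|\le C\sum_{i\le t}\frac{\nu_i(F)}{(1+t-i)^{2+H}},\qquad [\zeta^F_t]_k\le C\sum_{i\le t}\frac{\nu_i(F)}{(k+t-i)^{2+H}}.\tag{B.1}
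$$
Let $(\varpi_j)_{j\ge0}$ be the probability weights proportional to $(1+j)^{-1-H/2}$. These exist because $H>0$. Summing (B.1) over $k$ and using Cauchy–Schwarz,
$$
\|\zeta^F_t\|^2\le C\sum_{i\le t}\varpi_{t-i}\,\nu_i(F)^2.\tag{B.2}
$$

For continuous $\zeta$ on $[0,\infty)$ with $\|\zeta\|<\infty$, consider the equation with input $\zeta$,
$$
X=\zeta+K_\lambda*dF,\qquad dF=b(X)\,ds+\sigma(X)\,dW.\tag{B.3}
$$
For integers $0\le t\le n\le T$, put
$$
w_{t,n}(\zeta)=\log\mathbb E\prod_{i=1}^{n-t}g_{t+i}(U_i(X,W)).
$$

**Lemma B.2.** *For every $\delta>0$ there is $C_\delta$, independent of $t,n,T,\theta$ and the data, such that*
$$
|w_{t,n}(\zeta)-w_{t,n}(0)|\le C_\delta+\delta\|\zeta\|^2 .
$$

*Proof.* Fix $n$ and write $w_t=w_{t,n}$. For $t>n$ set $g_t\equiv1$ and $w_t\equiv0$. It suffices to treat small $\delta$. In this proof $C$ does not depend on $\delta$. Define
$$
\Omega=\sup_{t,\zeta}\big\{|w_t(\zeta)-w_t(0)|-\delta\|\zeta\|^2\big\}\in[0,T\log\kappa].
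$$
We shall show that $\Omega\le C_\delta+\Omega/2$.

*Step 1: the drift induced by the data.* Fix $t$ and $\zeta$. Let $\mathbb Q$ have density proportional to $\prod_{i\ge1}g_{t+i}(U_i(X,W))$, with density process $\mathcal M$. This process is bounded above and away from zero, so $d\mathcal M=\mathcal Mu\,dW$ with $u$ square integrable. The process $\widetilde W=W-\int u\,ds$ is a $\mathbb Q$-Brownian motion. Put
$$
e_i=\mathbb E_{\mathbb Q}\int_{i-1}^iu^2ds,\qquad \bar e=\sup_ie_i<\infty .
$$

At an integer time $k$, (B.3) restarts with input $\zeta_k=\zeta(k+\cdot)+\zeta_k^F$. Therefore
$$
\int_0^ku\,d\widetilde W+\frac12\int_0^ku^2ds=\log\mathcal M_k=\sum_{i\le k}\log g_{t+i}+w_{t+k}(\zeta_k)-w_t(\zeta).\tag{B.4}
$$
For $j<k$, Jensen's inequality and $g\ge1$ give $w_{t+j}(\zeta_j)\ge\mathbb E[w_{t+k}(\zeta_k)\mid\mathcal F_j]$. With $d\mathbb Q^j=\mathcal M_j\,d\mathbb P$, it follows that
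$$
\frac12\sum_{j<i\le k}e_i\le(k-j)\log\kappa+\mathbb E_{\mathbb Q}w_{t+k}(\zeta_k)-\mathbb E_{\mathbb Q^j}w_{t+k}(\zeta_k).
$$
Under both measures the mean of $\nu_i(F)^2$ is at most $C(1+e_i)$. Using (B.2), $\|\zeta(k+\cdot)\|\le\|\zeta\|$ and the definition of $\Omega$, we obtain
$$
\frac12\sum_{j<i\le k}e_i\le(k-j)\log\kappa+2\Omega+C\delta(1+\|\zeta\|^2+\bar e).
$$
Set $\mathcal A=1+\Omega+\delta\|\zeta\|^2$. First take $k=j+1$ and absorb $C\delta\bar e$ into the left side, which is possible for small $\delta$. Then take $j=0$. This yields
$$
\bar e\le C\mathcal A,\qquad \sum_{i\le k}e_i\le C(k+\mathcal A).\tag{B.5}
$$

*Step 2: an exact coupling.* Let $\zeta'$ be a second input and $m\ge1$ an integer. On $[0,m]$, let $(X',F')$ solve (B.3) with input $\zeta'$ and the same $W$. For $s\ge m$ put
$$
\eta(s)=\zeta(s)-\zeta'(s)+\zeta_m^{F-F'}(s-m),\qquad \varrho=\sup_{s\in[m,m+1]}\|\eta(s)\|_{L^2(\mathbb Q)}+\sum_{k\ge m+1}\big\|[\eta]_k\big\|_{L^2(\mathbb Q)}.
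$$
By (B.1) and Cauchy–Schwarz,
$$
\varrho^2\le Cm^{-H}\|\zeta-\zeta'\|^2+C\sum_{i\le m}\frac{1+e_i}{(1+m-i)^{1+H}}.\tag{B.6}
$$

Let $\chi$ be the translate by $m$ of a fixed $C^2$ function, with $\chi=1$ up to time $m+1$, $0<\chi\le1$ on $(m+1,m+2)$, and $\chi=0$ afterwards. For $s\ge m$, solve
$$
Y_s=\eta(s)+\int_m^sK_\lambda(s-v)\,\Sigma_v\,d\widetilde W_v,\qquad \Sigma_v=\frac{\sigma(X_v)-\sigma(X_v-\chi(v)Y_v)}{\chi(v)},
$$
where $\Sigma_v=0$ for $v\ge m+2$. The coefficient $\Sigma_v$ is $C_0$-Lipschitz in $Y_v$ and vanishes at $Y_v=0$. The equation is thus well posed, and Gronwall's lemma gives $\|\Sigma_v\|_{L^2(\mathbb Q)}\le C\varrho$.

Define $X'=X-\chi Y$ after time $m$. Then $X'=X$ from time $m+2$ onwards.

To identify the equation for $X'$, put $\phi_v(x)=(\chi(v+x)-\chi(v))K_\lambda(x)$. Then
$$
\chi(s)Y_s=\eta(s)-(1-\chi(s))\eta(s)+\int_m^s\phi_v(s-v)\Sigma_v\,d\widetilde W_v+\int_m^sK_\lambda(s-v)\big(\sigma(X_v)-\sigma(X_v')\big)d\widetilde W_v .
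$$
Lemma B.1 applies to $(1-\chi)\eta$, extended by zero before time $m$. By Lemma A.1 it also applies to $\phi_v$, and gives $|\mathcal D\phi_v(x)|\le C(1+x)^{-2-H}$. By stochastic Fubini, the two middle terms equal $K_\lambda*\mu$, where $\mu=0$ before time $m$ and
$$
\mu_s=-\mathcal D\big((1-\chi)\eta\big)(s)+\int_m^s\mathcal D\phi_v(s-v)\,\Sigma_v\,d\widetilde W_v .
$$
Lemma B.1 and Itô's isometry give
$$
\sum_{k\ge m}\Big(\mathbb E_{\mathbb Q}\int_k^{k+1}\mu^2ds\Big)^{1/2}\le C\varrho.\tag{B.7}
$$
Consequently $X'$ solves (B.3) with input $\zeta'$, driven by $W'=\widetilde W+\int u'ds$, where $u'=u$ on $[0,m]$ and
$$
u'=\frac{b(X)-b(X')+\sigma(X)u-\mu}{\sigma(X')}\quad\text{after time }m .
$$

*Step 3: comparison.* We have the variational inequality
$$
w_t(\zeta')\ge\mathbb E_{\mathbb Q}\Big[\sum_i\log g_{t+i}(U_i(X',W'))-\frac12\int u'^2ds\Big].
$$
If $\int u'^2ds$ is bounded, this follows from Girsanov's theorem, uniqueness for (B.3) and Jensen's inequality. In general, switch $u'$ off when that integral reaches a threshold and let the threshold tend to infinity; the sum is bounded. By (B.4), the corresponding statement for $(\zeta,X,W,u)$ is an equality.

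We subtract the two statements. The first $m+2$ log-likelihood terms differ by at most $\log\kappa$ each. On $[m,m+2]$ we have $u'^2\le C(1+u^2+\mu^2)$. After time $m+2$ we have $X'=X$ and $u'=u-\mu/\sigma(X)$, so the $i$-th log-likelihood terms differ by at most $C\int_{i-1}^i|\mu|\,ds$. By (B.7), (B.5) and Young's inequality,
$$
\begin{aligned}
w_t(\zeta)-w_t(\zeta')&\le C\big(m+e_{m+1}+e_{m+2}+\varrho^2+\varrho\sqrt{\bar e}\big)\\
&\le C\big(m+e_{m+1}+e_{m+2}+\varrho^2\big)+\tfrac14\mathcal A .
\end{aligned}
$$
Average over $m=J+1,\dots,2J$, for an integer $J$. By (B.5) and (B.6),
$$
w_t(\zeta)-w_t(\zeta')\le C\big(J+\mathcal A/J+J^{-H}\|\zeta-\zeta'\|^2\big)+\tfrac14\mathcal A .
$$
Choose $J$ with $C/J\le\frac14$ and $CJ^{-H}\le\delta/2$. Applying the result to the pairs $(\zeta,0)$ and $(0,\zeta)$ gives
$$
|w_t(\zeta)-w_t(0)|\le C_\delta+\tfrac12\Omega+\delta\|\zeta\|^2 .
$$
Thus $\Omega\le C_\delta+\Omega/2$. Since $\Omega$ is finite, the lemma follows. ∎

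We return to level $0$. From now on $g_t=g_t(U_t(V^0,W))$, $dF=b(V^0)\,ds+\sigma(V^0)\,dW$ and $\nu_t=\nu_t(F)$. Put
$$
\Lambda_t=\sum_{i\le t}\varpi_{t-i}\nu_i^2,\qquad L_{t,n}=\mathbb E\Big[\prod_{t<i\le n}g_i\,\Big|\,\mathcal F_t\Big],\qquad z_n=L_{0,n},\qquad d\mathbb Q_n=\frac{\prod_{i\le n}g_i}{z_n}\,d\mathbb P .
$$
Thus $\mathbb Q_T=\mathbb Q_\theta$ and $z_T=Z^0_\theta(1)$. As $b,\sigma$ are bounded, the exponential martingale inequality allows us to fix $\delta>0$ with $\mathbb E[\mathrm e^{5\delta\nu_t^2}\mid\mathcal F_{t-1}]\le2$ for all $t$.

**Lemma B.3.** *There are events $\mathcal G_t\in\mathcal F_t$, $0\le t\le T$, such that*
$$
|\log L_{t,n}-w_{t,n}(0)|\le C+\delta\Lambda_t\quad\text{on }\mathcal G_t,\qquad t\le n\le T.
$$
*Their intersection $\mathcal G$ satisfies $\mathbb Q_n(\mathcal G^c)\le\frac12\kappa^{-2T}$ for every $n\le T$.*

*Proof.* Fix $t$. Let $X'$ equal $V^0$ on $[0,t]$ and have zero residual afterwards, with $(X',B')$ tied to $(V^0,W)$ with stiffness $S_0$ and budget $1$. Before and after $\tau$, this is an SVE with Lipschitz coefficients, so $X'$ is well defined. The two residuals differ by $r\mathbf 1_{(t,T]}$, where $r$ is the residual of $V^0$. Thus Lemma A.3 and (A.2) apply with $l=0$.

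Let $\mathcal E=\exp(-\int\mu\,dW-\frac12\int\mu^2ds)$. Since $\mu=0$ on $[0,t]$, Girsanov's theorem gives
$$
\exp w_{t,n}(\zeta^F_t)=\mathbb E\Big[\mathcal E\prod_{t<i\le n}g_i(U_i(X',B'))\,\Big|\,\mathcal F_t\Big].
$$
On $\{R<1\}$ the integrand is within a factor $\mathrm e$ of $\prod_{t<i\le n}g_i$. All likelihood products lie in $[1,\kappa^T]$, and $\mathbb E[\mathcal E^2\mid\mathcal F_t]\le\mathrm e$. With $q_t=\mathbb P(R\ge1\mid\mathcal F_t)$, we obtain
$$
\mathrm e^{-1}(1-\kappa^Tq_t)\le\frac{\exp w_{t,n}(\zeta_t^F)}{L_{t,n}}\le\mathrm e+\kappa^T\sqrt{\mathrm e\,q_t}.
$$
Take $\mathcal G_t=\{q_t\le\frac12\kappa^{-2T}\}$. The first claim follows from (B.2) and Lemma B.2, applied with a small multiple of $\delta$. Markov's inequality and (A.2) give
$$
\mathbb Q_n(\mathcal G^c)\le2(T+1)\kappa^{3T}\mathrm e^{-AT}\le\tfrac12\kappa^{-2T}.\qquad∎
$$

**Lemma B.4.** *For $n\le T$ and $I\subset\{1,\dots,n\}$,*
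$$
\mathbb E_{\mathbb Q_n}\Big[\mathbf 1_{\mathcal G}\exp\Big(2\delta\sum_{t\in I}\Lambda_t\Big)\Big]\le C^{|I|}.
$$
*Moreover $L_{t,n}\le C\mathrm e^{\delta\Lambda_t}z_n/z_t$ on $\mathcal G$, for $1\le t\le n$.*

*Proof.* Jensen's inequality over one unit of time, Lemma B.2 and (B.2) give $w_{t-1,n}(0)\ge w_{t,n}(0)-C$. Also $\Lambda_t\le\nu_t^2+\Lambda_{t-1}$. Hence, on $\mathcal G_{t-1}$, Lemma B.3 gives
$$
\mathbb E_{\mathbb Q_n}\big[\mathbf 1_{\mathcal G_t}\mathrm e^{4\delta\nu_t^2}\mid\mathcal F_{t-1}\big]=\frac{\mathbb E[\mathbf 1_{\mathcal G_t}\mathrm e^{4\delta\nu_t^2}g_tL_{t,n}\mid\mathcal F_{t-1}]}{L_{t-1,n}}\le C\mathrm e^{2\delta\Lambda_{t-1}}.
$$
For any $s_1,\dots,s_n\in[0,1]$, Jensen's inequality and successive conditioning now yield
$$
\mathbb E_{\mathbb Q_n}\Big[\mathbf 1_{\mathcal G}\exp\sum_{t\le n}s_t\big(4\delta\nu_t^2-2\delta\Lambda_{t-1}\big)\Big]\le C^{\sum_ts_t}.
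$$
Define the $s_i$ backwards by
$$
2s_i=\sum_{t\in I,\,t\ge i}\varpi_{t-i}+\sum_{i<t\le n}s_t\varpi_{t-1-i}.
$$
By induction $s_i\le1$, and summing over $i$ gives $\sum_is_i\le|I|$. With this choice the exponent equals $2\delta\sum_{t\in I}\Lambda_t$, which proves the first claim.

For the second, Cauchy–Schwarz and the first claim give
$$
\mathbb E_{\mathbb Q_t}[\mathbf 1_{\mathcal G}\mathrm e^{-\delta\Lambda_t}]\ge\frac{\mathbb Q_t(\mathcal G)^2}{\mathbb E_{\mathbb Q_t}[\mathbf 1_{\mathcal G}\mathrm e^{\delta\Lambda_t}]}\ge\frac1C .
$$
By the lower bound in Lemma B.3, $z_n/z_t=\mathbb E_{\mathbb Q_t}L_{t,n}\ge\mathrm e^{w_{t,n}(0)}/C$. The upper bound in Lemma B.3 completes the proof. ∎

*Proof of Proposition 3.2.* Let $\mathbb E^c$ denote expectation under the reweighted law of Section 3.1, given the selected path. Let $\widehat Z_t$ be the product of the first $t$ factors of $\widehat Z$, and set $\Psi_t=\mathbb E^c\widehat Z_t$, with $\Psi_0=1$. Then
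$$
\mathbb E[\widehat Z^2Y^2]=z_T\,\mathbb E_{\mathbb Q_T}[\Psi_TY^2].\tag{B.8}
$$

The variable $L_{t,n}$ depends only on the level-$0$ increments up to time $t$, so it has a value $L^i_{t,n}$ for each particle. Put
$$
m_{t,n}=\mathbb E^c\Big[\widehat Z_{t-1}\frac1N\sum_ig_t^iL^i_{t,n}\Big],\qquad m_{0,n}=z_n .
$$
Separating the selected particle from the other $N-1$ gives
$$
m_{t,n}=\frac1N\Psi_{t-1}g_tL_{t,n}+\Big(1-\frac1N\Big)m_{t-1,n}.
$$
Now $m_{n,n}=\Psi_n$, $g_t\le\kappa$ and $z_{t-1}\le z_t$. On $\mathcal G$, Lemma B.4 therefore yields
$$
\frac{\Psi_n}{z_n}\le1+\frac CN\sum_{t\le n}\mathrm e^{\delta\Lambda_t}\frac{\Psi_{t-1}}{z_{t-1}}.
$$
By the discrete Gronwall lemma, on $\mathcal G$,
$$
\Big(\frac{\Psi_T}{z_T}\Big)^2\le\prod_{t\le T}\Big(1+\frac CN\mathrm e^{2\delta\Lambda_t}\Big).
$$
Expand the product over subsets $I$ and apply Lemma B.4. On $\mathcal G^c$, use $\Psi_T/z_T\le\kappa^T$ and Lemma B.3. This gives
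$$
\mathbb E_{\mathbb Q_T}[(\Psi_T/z_T)^2]\le(1+C/N)^T+\tfrac12 .
$$
Cauchy–Schwarz in (B.8) finishes the proof. ∎

## C Proof of Proposition 3.3

*Proof.* Choose $a>0$ with $a^2\int_1^2K_1(s)^2ds\ge2$, and take
$$
b=0,\qquad\lambda=1,\qquad\sigma(v)=1+\operatorname{dist}(av,2\mathbb Z),\qquad\varphi(v_{1:T})=\operatorname{dist}(v_T+1,4\mathbb Z)-1 .
$$
In this proof $\Delta=2^{-l}$, $\lfloor\cdot\rfloor_l$ rounds down to that grid, and $\widehat V^l$ is piecewise constant. The symbols $\mathcal O$ and $o$ refer to $l\to\infty$ with $T$ fixed. For this kernel and Lipschitz coefficients, [18, Theorem 2.2(i)] gives
$$
\sup_{t\le T}\|\widehat V^l_t-V_t\|_4=\mathcal O(\Delta^\beta),\qquad \|V_t-V_s\|_4\le C_T|t-s|^\beta .
$$

For $t>0$ the law of $V_t$ has no atoms. Indeed, for small $h$, $V_t$ differs by at most $C_Th^{2\beta}$ in $L^2$ from a variable which, given $\mathcal F_{t-h}$, is Gaussian with standard deviation at least $ch^\beta$. Splitting according to whether the difference exceeds $h^{3\beta/2}$ bounds any atom by $C_Th^{\beta/2}$.

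Put $k_l(t,s)=K(\lfloor t\rfloor_l-\lfloor s\rfloor_l)-K(t-s)$ for $s\le t$. Its $L^1$ norm in either variable is $\mathcal O(\Delta)$, and its $L^2(ds)$ norm is $\mathcal O(\Delta^\beta)$. By (2.2),
$$
\widehat V^l=K_1*\big(\sigma(\widehat V^l)\,dW\big)+r-K_1*r,\qquad r_t=\int_0^tk_l(t,s)\{-\widehat V^l_s\,ds+\sigma(\widehat V^l_s)\,dW_s\}.
$$
The drift part of $r$ is $\mathcal O(\Delta)$ in $L^2$. So is $K_1*r$, by stochastic Fubini. Since $\beta<1$, in $L^2$,
$$
\widehat V^l_t=\int_0^t\big\{K_1(t-s)\sigma(\widehat V^l_s)+k_l(t,s)\sigma(V_s)\big\}dW_s+o(\Delta^\beta).
$$

Let $\xi=\widehat V^l-\widehat V^{l-1}$ and apply Itô's isometry. The cross term is $\mathcal O(\Delta^{1+\beta})$, and $\sigma\ge1$, so
$$
\mathbb E\xi_t^2\ge\int_0^tK_1(t-s)^2\,\mathbb E\big|\sigma(\widehat V^l_s)-\sigma(\widehat V^{l-1}_s)\big|^2ds+\int_0^t(k_l-k_{l-1})^2(t,s)\,ds-o(\Delta^{2\beta}).
$$
On the last complete coarse step before $t$, the coarse kernel is constant, while the fine kernel takes two values differing by at least $c\Delta^H$. The second integral is therefore at least $c\Delta^{2\beta}$, with $c$ depending only on $H$.

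Unless a corner of $\sigma$ lies between $\widehat V^l_s$ and $\widehat V^{l-1}_s$, we have $|\sigma(\widehat V^l_s)-\sigma(\widehat V^{l-1}_s)|=a|\xi_s|$. The exceptional event has probability $o(1)$ because $V_s$ has no atoms. It contributes $o(\Delta^{2\beta})$, by the $L^4$ bound. By Fatou's lemma, $x(t)=\liminf_l\Delta^{-2\beta}\mathbb E\xi_t^2$ satisfies
$$
x(t)\ge c+a^2\int_0^tK_1(t-s)^2x(s)\,ds,\qquad t>0 .
$$
The choice of $a$ and induction on $j$ give $x(t)\ge c2^j$ for $t>2j$.

The same argument about corners shows that
$$
\mathbb E\big|\varphi(\widehat V^l_{1:T})-\varphi(\widehat V^{l-1}_{1:T})\big|^2=\mathbb E\xi_T^2+o(\Delta^{2\beta}).
$$
Finally, $\sigma$ is even and $\varphi$ is odd. The symmetry $W\mapsto-W$ shows that this difference has mean zero, so its variance equals its second moment. ∎
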